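# How Large Must a Bonus Class Be? Tight Bounds for Model-free RL with Nonlinear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bound of VO$Q$L (Agarwal, Jin and Zhang, 2022) depends on the number $N_b$ of functions that its bonus oracle can output. We determine how small $N_b$ can be. Consider classes with generalized Eluder dimension $d$ and $2^n$ members, on $2^k$ state-action pairs, where $n\le k\le d$. Oracles that are accurate within a factor $C\le\sqrt k$ have worst-case size $\log N_b=\widetilde\Theta(dnk/C^2)$. Sensitivity sub-sampling is therefore optimal, including its dependence on the state-action space, and nonlinear bonuses can need $d^3$ bits where linear ones need $d^2$. If the class has an intercept, $\widetilde O(d^3)$ bits always suffice. Regret need not pay this cost. We give an elimination algorithm with no bonus class and expected regret $\widetilde O(\sqrt{dnHT}+dnH^2)$ over $T$ episodes of length $H$.

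## 1 Introduction

Optimistic value iteration adds a bonus to each fitted value function and then regresses on the result. The bonus depends on the data, so the analysis takes a union bound over all bonuses that might occur. Agarwal et al. (2022) isolate this step in a *bonus oracle* with $N_b$ possible outputs. For a class of size $N$ and generalized Eluder dimension $d$, their algorithm VO$Q$L has regret

$$\widetilde O\Big(\sqrt{dHT\log N}+dH^5\log N\,\log^2(NN_b)\Big).\tag{1}$$

They give two oracles. Elliptical bonuses have $\log N_b=\widetilde O(d^2)$ for linear classes. Sensitivity sub-sampling has $\log N_b=\widetilde O(d\log N\log|\mathcal Z|)$ for any class on a state-action space $\mathcal Z$. The second is wasteful on linear classes, where it gives $d^3$. It also brings back the size of the state space, which function approximation is meant to remove. We ask whether a better general oracle exists.

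| Class | Result | $\log N_b$ |
|---|---|---|
| linear | elliptical bonus (Jin et al., 2020) | $\le d^2$ |
| general | sub-sampling (Kong et al., 2021) | $\le dnk$ |
| general, $n\le k\le d$ | **Theorem 1** | $\ge dnk/C^2$ |
| general | **Theorem 2(b)** | $\le dn+dnk/C^2$ |
| with intercept, any domain | **Corollary 1** | $\le d^3$, tight |
| no intercept, $d,n=O(\log T)$ | **Proposition 1** (consistent oracles) | $\ge\sqrt T$ |

*Table 1: Worst-case size of the bonus class, up to logarithmic factors. Here $n=\log N$, $k=\log|\mathcal Z|$, and the approximation factor $C$ is constant where it is not shown.*

**Model and Our Results.** We use the time-inhomogeneous episodic model of Agarwal et al. (2022), with total reward at most one.

Theorem 1 shows that no better general oracle exists. The whole product $d\cdot\log N\cdot\log|\mathcal Z|$ is necessary, however the bonus is represented. Theorem 2 gives a new oracle that matches the lower bound in $C$ as well. It also shows that an intercept caps the state-action factor at $\widetilde O(d)$. Thus (1) has lower-order term $d^8H^5$ on the hardest classes with an intercept, even with the best oracle.

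Theorem 3 shows that this cost belongs to the method. It keeps the leading term of (1) and replaces the other term by $dH^2\log N$. It needs only Bellman completeness, with no assumption on second moments. The algorithm enumerates the class, so this improvement is statistical only.

### 1.1 Overview of Techniques

**Spikes on a random background.** We give every function an independent value $\pm d^{-1/2}$ at every point. This background keeps the Eluder dimension near $d$, even after we enlarge any chosen set of entries to $\pm1$. We place these *spikes* at random. The bonus then reveals which functions have no spike on the dataset, and that list determines much of the dataset.

**Envelopes before sampling.** A small sample cannot control a function that is very large on a few unsampled points. Reading an Eluder sequence backwards shows that $\widetilde O(d)$ members of the version space dominate all the others. Recording these members bounds the height of every competitor, after which a smaller sample suffices.

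**Forecast weights.** Our algorithm tests only targets that come from the class, so it needs no union bound over bonuses. It chooses its weights by forecasting the largest squared temporal-difference error, so it needs no variance model.

## 2 Related Work

**Bonuses under function approximation.** Wang et al. (2020) introduced sub-sampled bonuses, using the sensitivity framework for coresets (Feldman and Langberg, 2011). Kong et al. (2021) made the construction online, and Agarwal et al. (2022) added weights. These are the closest earlier results. We know of no earlier lower bound for nonlinear bonus classes.

**Sketching and Eluder dimension.** Quadratic forms have sparsifiers of size linear in the dimension (Batson et al., 2009). Set systems have sparsifiers of size nearly linear in their chain length, a Boolean form of Eluder dimension (Brakensiek and Guruswami, 2025). Theorem 1 rules out the analogue for real-valued classes. Its counting step follows the pattern of other sketching lower bounds (Andoni et al., 2016; Liberty et al., 2016). Eluder dimension is due to Russo and Van Roy (2013). Hanneke (2024) relates it to cardinality for discrete labels, and Lemma 3 is a real-valued version of that idea.

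**Variance-weighted regret bounds.** For linear MDPs, He et al. (2023) obtain the optimal leading term with lower-order term $d^7H^7$ in our normalization. Zhao et al. (2024) treat general classes and also use a bonus class. GOLF (Jin et al., 2021) uses none, but its regret is $\widetilde O(H\sqrt{dnT})$.

Our algorithm takes elimination from GOLF. Its analysis takes paired upper and lower value estimates from Hu et al. (2022) and Agarwal et al. (2022), and uncertainty-dependent weights from Zhou and Gu (2022). Its forecasts combine defensive forecasting (Vovk et al., 2005) with the Prod update (Cesa-Bianchi et al., 2007).

## 3 Preliminaries

The MDP has horizon $H$, states $\mathcal X$, finitely many actions $\mathcal A$, and $\mathcal Z=\mathcal X\times\mathcal A$. Rewards are nonnegative and sum to at most one in every episode. Write $\mathcal T^hV(z)=\mathbb E[r^h+V(x^{h+1})\mid z^h=z]$. The regret is $R_T=\sum_{t\le T}(V^1_\star(x^1_t)-\sum_hr_t^h)$.

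Unless stated otherwise, a class has at most $N$ members with values in $[0,L]$, where $2\le L=O(1)$. Adding an intercept gives $\mathcal F^+=\{f+c:f\in\mathcal F,\ c\in[0,L]\}$. The notation $\widetilde O$ hides powers of $\log(dHT/\alpha\delta)$.

**Assumption 1 (Completeness; Agarwal et al., 2022).** For all $h$ and $V:\mathcal X\to[0,1]$, both $\mathcal T^hV$ and $z\mapsto\mathbb E[(r^h+V(x^{h+1}))^2\mid z]$ are within $\epsilon$ of $\mathcal F^h$ in sup norm.

Our regret bound uses the following weaker condition. Let $V_f(x)=\min(1,\max_af(x,a))$ and $\mathcal F^{H+1}=\{0\}$.

**Assumption 2 (Bellman completeness).** For all $h$ and $f\in\mathcal F^{h+1}$, the function $\mathcal T^hV_f$ is within $\epsilon\le1$ of $\mathcal F^h$ in sup norm.

Fix $\alpha\in(0,1]$. A *dataset* $S$ is a sequence of at most $T$ pairs $(z_s,\sigma_s)$ with $\sigma_s\ge\alpha$. Let $S_t$ be its prefix of length $t$, and let $\|g\|_S^2=\sum_sg(z_s)^2/\sigma_s^2$.

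**Definition 1 (Generalized Eluder dimension).** With $\mathcal G=\mathcal F-\mathcal F$,

$$D^2(z;S)=\sup_{g\in\mathcal G}\frac{g(z)^2}{\|g\|_S^2+1},\qquad \dim_{\alpha,T}(\mathcal F)=\sup_S\sum_t\min\Big(1,\frac{D^2(z_t;S_{t-1})}{\sigma_t^2}\Big).$$

**Definition 2 (Bonus oracle).** Fix $\beta,C\ge1$. A *$C$-oracle* of size $N_b$ maps each dataset $S$ and center $\hat f\in\mathcal F$ to a function $b$ from a fixed set of $N_b$ functions, such that for all $z$,

$$\max_{f\in\mathcal F:\ \|f-\hat f\|_S\le\beta}|f(z)-\hat f(z)|\ \le\ b(z)\ \le\ C\Big(D(z;S)\sqrt{\beta^2+1}+\frac{\beta}{\sqrt T}\Big).\tag{2}$$

It is *consistent* if appending data never increases $b$ at any point, even when the center changes.

These are the definitions of Agarwal et al. (2022), with $\lambda=1$ and a fixed radius. Their regret theorem requires a smaller additive slack than $\beta/\sqrt T$. Our lower bounds allow this slack, and our upper bounds do not use it.

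## 4 Algorithms

**Sub-sampling.** Both of our oracles use the following step, with a parameter $\eta>0$ and scores $e_s\ge0$. Let $p_s$ be the least positive multiple of $1/T$ that is at least $\min(1,e_s/\eta)$. Keep point $s$ with probability $p_s$, and divide its weight $\sigma_s^{-2}$ by $p_s$. Call the result $\hat S$.

**The online oracle.** This is a variant of the oracle of Kong et al. (2021). Let $\iota=\ln(3N^2/\delta)$ and $\eta=\beta^2/\iota$. Use the bonuses and scores

$$b_t(z)=\max\{|g(z)|:g\in\mathcal G,\ \|g\|^2_{\hat S_t}\le3\beta^2\},\qquad e_t=b_{t-1}(z_t)^2/\sigma_t^2 .$$

**The envelope oracle.** Let $\gamma=\alpha/\sqrt T$ and $\Gamma\ge1$. Start with $E\equiv\gamma^2$. While some $g\in\mathcal G$ with $\|g\|_S\le\beta$ has $g(z)^2>E(z)$ at some point $z$, add $g^2$ to $E$. Then sub-sample with $e_s=E(z_s)/\sigma_s^2$ and $\eta=\Gamma\beta^2/\iota$, and output

$$b(z)=\max\{|g(z)|:g\in\mathcal G,\ g^2\le E\text{ everywhere},\ \|g\|^2_{\hat S}\le3\Gamma\beta^2\}.$$

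**Learning without a bonus class.** A *test* at level $h$ is a triple $i=(f,f',\tilde f)\in\mathcal F^h\times\mathcal F^{h+1}\times\mathcal F^h$. It collects evidence that $\tilde f$ fits the backup of $f'$ better than $f$ does.

> **Algorithm 1: Forecast-weighted elimination**
>
> Set $\rho=\ln(3HTN^3)+T\epsilon$ and $\mathcal H_1=\prod_h\mathcal F^h$. Give each test a score $\Lambda_i=0$ and a weight $\omega_i=1$. Give each level one extra weight $\omega_0=1$.
>
> In episode $t$, a test at level $h$ is *active* if $(f,f')=(f^h,f^{h+1})$ for some tuple in $\mathcal H_t$. If $\mathcal H_t$ is empty, act arbitrarily. Otherwise, for $h=1,\dots,H$, using the tests and weights of level $h$:
>
> 1. At state $x$, play an action $a$ that maximizes $\max_{\mathcal H_t}f^h(x,a)$. Let $z=(x,a)$.
> 2. Set $e_i=(f(z)-\tilde f(z))/L$ for active tests and $e_i=0$ for the others. For $u\in[0,1]$, define
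> $$\psi_i(u)=\frac{e_i}{1/H+u+|e_i|},\qquad\varphi(u)=\sum_i\omega_i\psi_i(u)^2-\omega_0 .$$
> Choose $u=0$ if $\varphi(0)\le0$. Otherwise choose $u=1$ if $\varphi(1)\ge0$, and a root of $\varphi$ if not. Put $\psi_i=\psi_i(u)$.
> 3. Observe $r$ and $x'$. Set $y_i=(f(z)-r-V_{f'}(x'))/L$ and $U=\max_{i\text{ active}}y_i^2$.
> 4. Add $\psi_iy_i/12-(\psi_iy_i/12)^2$ to $\Lambda_i$. Multiply $\omega_i$ by $1+\psi_i^2(U-u)/2$, and $\omega_0$ by $1-(U-u)/2$.
>
> Form $\mathcal H_{t+1}$ by removing every tuple for which some test $(f^h,f^{h+1},\tilde f)$ has $\Lambda_i>\rho$.

## 5 Main Results and Applications

**Theorem 1 (Lower bound).** There are absolute constants $c_0,c_1>0$ with the following property. Let $n,k,d$ be integers with $c_1\log d\le n\le k\le d$. Let $C^2\le c_0d$ and $T\ge d(n+\beta^2)$. Then there is a class with

$$|\mathcal F|\le2^{3n+6},\qquad|\mathcal Z|\le2^{k+2},\qquad\dim_{\alpha,T}(\mathcal F^+)=O\big(d\log^4(T/\alpha)\big)\ \text{ for all }\alpha\le1,$$

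for which every $C$-oracle has $\log N_b=\Omega(dnk/C^2)$.

This holds even for unit weights, and for oracles that are randomized and not consistent. For every $H$, the class satisfies Assumption 1 with $\epsilon=2^{1-n}$ for a family of $2^n$ MDPs.

**Theorem 2 (Upper bounds).** Let $n=\log(2N)$, $k=\log(2|\mathcal Z|)$ and $\gamma=\alpha/\sqrt T$. Suppose $\dim_{\gamma,T}(\mathcal F)\le d$, where $1\le d<T/10$.

- (a) There is a consistent $4$-oracle with $\log N_b=\widetilde O(dnk)$. With probability $1-\delta$ it succeeds on all prefixes of an adaptively chosen dataset.
- (b) For $4\le C\le\sqrt d$, there is a deterministic $C$-oracle with $\log N_b=\widetilde O(dn+dnk/C^2)$.
- (c) If also $\dim_{\gamma,T}(\mathcal F^+)\le d$, both bounds hold on any domain with $k$ replaced by $d$ and the approximation factor multiplied by $9$.

Part (a) is essentially known. We prove it because (c) builds on it. Part (b) matches Theorem 1 when $C\le\sqrt k$.

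An intercept is natural under Assumption 1, since $\mathcal T(V+c)=\mathcal TV+c$. Without one, (c) fails.

**Proposition 1.** Let $J=\lfloor\sqrt T/(32C\beta)\rfloor\ge1$. There is a class with $2J$ members and $\dim_{\alpha,T}(\mathcal F)=O(C^2\log(T/\alpha))$ for which every consistent $C$-oracle with failure probability below $1/J$ has $\log_2N_b\ge J$.

For constant $C$ and logarithmic $\beta$, the second term of (1) is nearly linear in $T$ on this class. The next bound is unaffected by either example.

**Theorem 3 (Regret).** Suppose Assumption 2 holds and $d\ge\max\big(1,\frac1H\sum_h\dim_{H^{-1/2},T}(\mathcal F^h)\big)$. Then Algorithm 1 has

$$\mathbb ER_T=O\Big(\sqrt{d\rho HT}+d\rho H^2\Big),\qquad\rho=\ln(3HTN^3)+T\epsilon .$$

### 5.1 Linear Function Approximation

In a $d$-dimensional linear MDP, let $\mathcal F^h$ be a $1/T$-net of the linear functions with values in $[0,2]$. Its dimension and log-size are both $\widetilde O(d)$. Theorem 3 gives regret $\widetilde O(d\sqrt{HT}+d^2H^2)$, compared with $\widetilde O(d\sqrt{HT}+d^6H^5)$ for VO$Q$L. The optimal term now dominates from $T=d^2H^3$ on, instead of $T=d^{10}H^9$.

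### 5.2 Nonlinear Function Approximation

**Corollary 1.** Let $\mathcal F$ be any class, possibly infinite and on any domain, with $\dim_{\gamma,T}(\mathcal F^+)\le d$ and $1\le d<T/10$. Then $\mathcal F$ has a $\gamma$-net of log-size $\widetilde O(d)$, and this net has a consistent $36$-oracle with $\log N_b=\widetilde O(d^3)$. The exponent $3$ cannot be lowered.

The upper bound is Lemma 3 below with Theorem 2(c). The lower bound is Theorem 1 with $n=k=d$.

Theorem 1 also bounds coreset size. Suppose every dataset has a reweighted subset of $s$ points that preserves each $\|g\|^2+1$ within a constant factor. Rounding the weights gives an $O(1)$-oracle with $\log N_b=O(s(k+\log T))$. Hence $s=\widetilde\Omega(d\log N)$ on the class of Theorem 1, whereas $O(d)$ points suffice for linear classes.

**Remark (What remains open).** The lower bounds use the pointwise upper inequality in (2). They do not cover a relaxed oracle that controls only the sum of bonuses along the data. We have no matching lower bound when $k<n$, and the envelope oracle is not consistent. We do not know whether the term $d\rho H^2$ is necessary, or whether a regression-oracle-efficient algorithm attains it.

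## 6 Proof Sketch

**Step 1. A bonus must identify its dataset.** In the hard class, spikes have density $p\approx C^2/d$, and datasets have $m\approx n/p$ distinct points. Many functions then have no spike on the dataset. We show that one bonus can serve only a $2^{-\Omega(km)}$ fraction of these datasets. The remaining task is to bound the dimension.

**Lemma 1.** With probability at least $3/4$, the random class of Appendix A has $\dim_{\alpha,T}(\mathcal F^+)=O(d\log^4(T/\alpha))$ for all $\alpha\le1$.

**Step 2. Small dimension gives short descriptions.** Both upper-bound lemmas turn a long greedy process into a long Eluder sequence.

**Lemma 2 (Envelopes).** Under the hypothesis of Theorem 2, the envelope oracle adds $O(d\log(L/\gamma))$ functions to $E$.

**Lemma 3 (Nets).** Let $\mathcal F$ be any class with $\dim_{\gamma,T}(\mathcal F^+)\le d$ and $1\le d<T/10$. Then $\mathcal F$ has a $\gamma$-net of size $\exp(\widetilde O(d))$ in sup norm. Also, $\mathcal Z$ splits into $\exp(\widetilde O(d))$ cells, on each of which every $f\in\mathcal F$ varies by at most $\gamma$.

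**Step 3. The forecasts act as variances.** Each forecast $u$ is chosen before the squared error $U$ is seen. The two still agree in the sums that the analysis needs.

**Lemma 4 (Forecasts).** At each level of Algorithm 1, for each test $i$, and summing over any initial run of episodes,

$$\sum\psi_i^2U\le3\sum\psi_i^2u+4\rho,\qquad\sum u\le3\sum U+4\rho .$$

If $B$ is the expected total width of the surviving set, Lemma 4 leads to $B\lesssim\sqrt{d\rho H(T+HB)}$, up to small terms. Solving for $B$ gives Theorem 3.

## A Proofs of the Lower Bounds

### A.1 The Class

Let $p=2^{12}C^2/d$. By the choice of $c_0$, we may assume that $p$ is below any given absolute constant and that $d$ is large.

There are $2^n$ indices $\theta$. The points consist of a set $\mathcal Z_0$ of size $2^k$ and one *probe* $\zeta_\theta$ for each index. Draw $\xi_\theta(z)\in\{\pm1,\pm d^{-1/2}\}$ as follows, calling an entry of magnitude one a *spike*.

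- All signs are uniform and independent.
- On $\mathcal Z_0$, each entry is independently a spike with probability $p$.
- At $\zeta_\theta$, only $\xi_\theta$ has a spike.

Define

$$\mathcal F=\{u+v\xi_\theta:\ \theta\in[2^n],\ u,v\in2^{-n}\mathbb Z,\ |v|\le u\le4\}.$$

This class has at most $2^{3n+6}$ members, with values in $[0,8]$. Every difference of two members of $\mathcal F^+$ has the form $g=u+v\xi_\theta+v'\xi_{\theta'}$, with $\theta\ne\theta'$ and coefficients $O(1)$.

To obtain MDPs, take the points as actions, let $\mathcal X=\{0,1\}$, and let the functions ignore the state. Then $|\mathcal Z|\le2^{k+2}$. In MDP $\theta$, action $z$ leads to $x'=1$ with probability $(1+\xi_\theta(z))/2$, and the reward is $x'/H$. Both moments in Assumption 1 have the form $u+v\xi_\theta$ with $|v|\le u\le4$. Rounding $u$ up and $v$ towards zero gives $\epsilon=2^{1-n}$.

### A.2 Proof of Lemma 1

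**Few indices can hide.** Let $t_0=2^{11}d$ and $q_0=128k$. Say that $\theta$ *hides* on a set $B$ of $t_0$ points if some partner $\theta'\ne\theta$ and reals $u,v'$ satisfy

$$\sum_{z\in B}\big(u+\xi_\theta(z)+v'\xi_{\theta'}(z)\big)^2<\frac{t_0}{8d}=256 .$$

We show that, with probability at least $3/4$, fewer than $3q_0$ indices hide on each $B$.

Condition on all magnitudes, and fix $B$, $\theta$ and $\xi_{\theta'}$. Since $\xi_{\theta'}$ takes four values, $B$ contains $t_0/4$ disjoint pairs of points on which it is constant. A pair on which $\xi_\theta$ changes sign contributes at least $2/d$ to the sum, for all $u,v'$. By Hoeffding's inequality, fewer than $t_0/16$ pairs do so with probability at most $e^{-t_0/32}$.

Suppose $3q_0$ indices hide on $B$. The graph joining each to its partner has out-degree at most one, so it is 3-colorable. Hence some $q_0$ of these indices all have their partners outside that group. Given the rows outside the group, the $q_0$ hiding events are independent. A union bound over $B$, the group and the partners gives probability at most

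$$2^{(k+1)t_0+2nq_0}\,e^{-t_0q_0/32}\le1/4 .$$

**Eluding sequences are short.** Call a sequence of at most $T$ pairs $(z_t,g_t)$ *$\tau$-eluding* if $|g_t(z_t)|>\tau$ and $\sum_{s<t}g_t(z_s)^2\le\tau^2$ for all $t$. Its points are distinct. Suppose it is longer than $t_0$, and let $I$ be the set of indices that hide on its first $t_0$ points. For $t>t_0$, any index of $g_t$ outside $I$ has a coefficient of size at most $\tau/16$. There are three cases.

- *Neither index is in $I$.* Then $g_t$ varies by at most $\tau/4$. One of any two earlier points has $|g_t|\le\tau/\sqrt2$. So $|g_t(z_t)|<\tau$, which is impossible.
- *Exactly one index $\theta$ is in $I$.* By the same argument, at most one earlier point shares the value $\xi_\theta(z_t)$. This case occurs at most $8|I|$ times.
- *Both indices are in $I$.* Then $g_t$ is linear in $\phi=(1,(\xi_\theta)_{\theta\in I})$, with a coefficient vector of norm $O(1)$. By Cauchy–Schwarz, each such step multiplies $\det(\tau^2\mathrm{Id}+\sum_s\phi(z_s)\phi(z_s)^\top)$ by at least $1+\Omega(1)$. This case occurs $O(|I|\log(2+T/\tau^2))$ times.

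For $\tau\ge\alpha/\sqrt T$, the length is therefore at most $d'=O(d\log(T/\alpha))$.

**From sequences to the weighted sum.** We use the binning argument of Russo and Van Roy (2013). Fix a dataset and let $g_t$ attain $D(z_t;S_{t-1})$. Terms with $\sigma_t^{-2}\le1/T$ or $|g_t(z_t)|\le\alpha/\sqrt T$ contribute $O(1)$ in total. Split the rest into $O(\log^2(T/\alpha))$ groups, in each of which $\sigma_t^{-2}\in(w,2w]$ and $|g_t(z_t)|\in(\tau,2\tau]$.

Within a group, put each $t$ in the first bin whose current points satisfy $\sum_sg_t(z_s)^2\le\tau^2$. Every bin is $\tau$-eluding, so it has at most $d'$ members. A member of bin $j\ge2$ has $\|g_t\|^2_{S_{t-1}}\ge(j-1)w\tau^2$, so it contributes at most $8/(j-1)$. Each group thus contributes $O(d'\log T)$. ∎

### A.3 Proof of Theorem 1

Put $m=\lfloor n/(8p)\rfloor$, $\ell=\lceil16k/p\rceil$ and $q=\lceil16n/p\rceil$. Then $n/9\le pm\le n/8$. Also $\ell,q\le d^2\le2^{n/2-1}$ when $c_1$ is large.

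**Two more properties of the table.** Call an $m$-subset $S\subseteq\mathcal Z_0$ *typical* if:

1. at least $\ell$ indices have no spike on $S$;
2. for all $\theta\ne\theta'$, the pair $(\xi_\theta,\xi_{\theta'})$ takes each of the four values $(\pm d^{-1/2},\pm d^{-1/2})$ at least $m/8$ times on $S$;
3. no two indices share more than $pm/8$ spikes on $S$.

Fix $S$. The count in condition 1 is binomial with mean at least $2^ne^{-2pm}\ge2^{n/2}\ge2\ell$, so that condition fails with probability at most $e^{-\ell/4}$. Condition 2 fails with probability at most $4\cdot2^{2n}e^{-m/40}$. Condition 3 fails with probability at most $2^{2n}(8ep)^{pm/8}$. For small $p$ the total is below $1/8$. By Markov's inequality, the following holds with probability at least $3/4$.

**(P1)** At least half of the $m$-subsets are typical.

Given $\ell$ indices, call a point of $\mathcal Z_0$ *quiet* if at most $p\ell/2$ of them have a spike there. Each point is quiet independently with probability at most $e^{-p\ell/8}$. Since $2^{n\ell+kq}e^{-pq\ell/8}\le1/4$, the following holds with probability at least $3/4$.

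**(P2)** Every set of $\ell$ indices has fewer than $q$ quiet points.

Fix a table that satisfies (P1), (P2) and Lemma 1.

**What a bonus reveals.** Let $S$ be typical. Give the oracle the center $\hat f\equiv1$ and $R=\lceil\beta^2d/m\rceil$ copies of each point of $S$, with unit weights. This dataset has length $Rm\le d(n+\beta^2)\le T$. Put $\Delta=\beta\sqrt{d/(Rm)}$, so that $(n+1)^{-1/2}\le\Delta\le1$. Let $b$ satisfy (2).

Suppose $\theta$ has no spike on $S$. Choose a grid value $v\in[\Delta/2,\Delta]$. The function $1+v\xi_\theta$ is at squared distance $v^2Rm/d\le\beta^2$ from $\hat f$. Hence

$$b(\zeta_\theta)\ge\Delta/2.\tag{3}$$

Suppose instead that $\theta$ has at least $pm/4$ spikes on $S$. Take any difference $g=u+v\xi_{\theta_1}+v'\xi_{\theta_2}$, and let $Q=\sum_{z\in S}g(z)^2$. Condition 2 gives

$$u^2+(v^2+v'^2)/d\le2Q/m .$$

If $\theta\notin\{\theta_1,\theta_2\}$, this yields $g(\zeta_\theta)^2\le6Q/m$.

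Otherwise, say $\theta=\theta_1$. By condition 3, at least $pm/8$ points of $S$ are spikes of $\theta_1$ and not of $\theta_2$. At each of them, $v^2\le2g(z)^2+4(u^2+v'^2/d)$. Averaging gives $v^2\le16Q/(pm)+8Q/m$. So $g(\zeta_\theta)^2\le3v^2+6Q/m\le64Q/(pm)$.

Thus $D^2\le64/(Rpm)$ at $\zeta_\theta$. Using $\sqrt{pd}=64C$ and $T\ge Rm$,

$$b(\zeta_\theta)\le\frac{8\sqrt2\,C\Delta}{\sqrt{pd}}+\frac{C\Delta}{\sqrt d}<\Delta/4.\tag{4}$$

**Counting.** Fix a function $b$ that is valid for some typical set. By (3) and condition 1, we can fix $\ell$ indices with $b(\zeta_\theta)\ge\Delta/2$.

Let $S$ be any typical set for which $b$ is valid. By (4), each of these indices has fewer than $pm/4$ spikes on $S$. So at least half the points of $S$ are quiet for them. By (P2), the fraction of $m$-subsets with this property is at most

$$2^m(q/2^k)^{m/2}\le2^{-km/8}.$$

Even a randomized oracle must have a valid function in its class for every typical set. By (P1), $N_b\ge2^{km/8-1}$. Finally, $m=\Omega(dn/C^2)$. ∎

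### A.4 Proof of Proposition 1

Let $\kappa=8C$, $\tau=1/(4J)$ and $\mathcal Z=\{0,1\}^J$. For each $j\in[J]$, the class contains the constant $c_j=3j\tau$ and a function $f_j$. This function equals $c_j+\tau$ when $z_j=1$ and $c_j+\tau/\kappa$ when $z_j=0$.

Every difference satisfies $|g|\le1$ and $|g(z)|\le\kappa|g(z')|$ for all $z,z'$. Hence $D^2(z;S)\le\kappa^2/(1+\sum_s\sigma_s^{-2})$, which gives the dimension bound.

Let $R=\lfloor\beta^2\kappa^2/\tau^2\rfloor-1<T$. Give the oracle $R$ unit-weight copies of a point $z$, with center $c_1$, and let $b$ be its output. Let $\mathbf 1_j$ be the $j$th unit vector.

If $z_j=0$, the next call might append one more copy and use center $c_j$. Then $f_j$ is within distance $\beta$ of the center. Consistency forces $b(\mathbf 1_j)\ge\tau$.

If $z_j=1$, every difference has $|g(\mathbf 1_j)|\le2|g(z)|$. So $D^2\le4/R$ at $\mathbf 1_j$, and $b(\mathbf 1_j)\le4C\beta/\sqrt R<\tau$.

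Each of these $J$ requirements fails with probability below $1/J$, so some output meets them all. That output determines $z$. Hence $N_b\ge2^J$. ∎

## B Implementing the Bonus Oracles

### B.1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $g_j$ be the $j$th function added and $z_j$ its witness, so that $g_j(z_j)^2>\gamma^2+\sum_{i<j}g_i(z_j)^2$. Split the indices into $O(\log(L/\gamma))$ groups with $g_j(z_j)^2\in(\tau^2,2\tau^2]$, where $\tau\ge\gamma$.

Take $J\le T$ indices from one group. Over these, $\sum_{i<j}g_i(z_j)^2\le2\tau^2J$. So at least half of the $i$ have $\sum_{j>i}g_i(z_j)^2\le4\tau^2$. List the points in reverse order, with every $\sigma$ equal to $\tau$. Each such $i$ contributes at least $1/5$ to the sum in Definition 1. Hence $J\le10d$. Since $10d<T$, the whole group has at most $10d$ members. ∎

*Proof of Lemma 3.* Cut $[0,L]$ into intervals of length at most $\nu=\gamma/(8\sqrt T)$. We build two trees with one branch per interval, and show that both have depth $O(d)$.

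For $\mathcal F$, take a cell containing two functions that differ by more than $\gamma$ at some point, and split it by the value at that point. Along a branch, the $j$th pair differs by more than $\gamma$ at the $j$th point and by at most $\nu$ at earlier points. With $\sigma=\gamma$, each of the first $T$ steps contributes at least $1/2$ to the dimension. So the depth is at most $2d$.

For $\mathcal Z$, first split by the value of a fixed $f_0\in\mathcal F$. Whenever some $f$ varies by more than $\gamma$ on a cell, split the cell by the value of $f$. Consider a branch $Z_0\supset\dots\supset Z_J$ with $J\le T$ and splitting functions $f_1,\dots,f_J$. Choose $z_*\in Z_J$, and choose $z_j\in Z_{j-1}$ with $|f_j(z_j)-f_j(z_*)|>\gamma/2$. Define

$$g_j=(f_j+f_0(z_*))-(f_0+f_j(z_*))\in\mathcal F^+-\mathcal F^+ .$$

Then $|g_j(z_j)|\ge3\gamma/8$, and $|g_j(z_i)|\le2\nu$ for $i>j$. In reverse order with $\sigma=\gamma$, each point contributes at least $(9/64)/(17/16)>1/8$. So $J\le8d$. ∎

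### B.2 Proof of Theorem 2

**Rounding.** Round each weight $\sigma_s^{-2}$ down to a multiple of $1/(TL^2)$, and drop points whose weight becomes zero. Each squared norm falls by at most one. So version spaces only grow, and $D^2$ at most doubles. We work with the rounded data from now on. A sampled point and its weight take $O(k+\log(T/\alpha))$ bits.

**Concentration.** For $g\in\mathcal G$, let $x_s=g(z_s)^2/\sigma_s^2$ if this is at most $e_s$, and $x_s=0$ otherwise. Let $I_s$ indicate that point $s$ is kept, and put $\hat x_s=x_sI_s/p_s$. With probability $1-\delta$, for all $g$ and all prefixes,

$$\sum\hat x_s\le2\sum x_s+\eta\iota,\qquad\sum x_s\le2\sum\hat x_s+2\eta\iota,\qquad\sum I_s\le2\sum p_s+\iota.\tag{5}$$

To prove this, note that $\hat x_s=x_s$ when $p_s=1$, and $\hat x_s\le\eta$ otherwise. For adapted $Y_s\in[0,1]$ with conditional means $\mu_s$, both $\exp\sum(Y_s-2\mu_s)$ and $\exp\sum(\mu_s/2-Y_s)$ are supermartingales. Apply Ville's inequality to $Y_s=\hat x_s\mathbf 1\{p_s<1\}/\eta$ and to $Y_s=I_s$, with a union bound over $2N^2+1$ events.

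**Part (a).** The sets $\mathcal C_t=\{g:\|g\|^2_{\hat S_t}\le3\beta^2\}$ decrease with $t$, so the oracle is consistent. If $g\in\mathcal C_{t-1}$, none of $x_1,\dots,x_t$ is truncated. By (5) and induction, $\mathcal C_t$ therefore contains every $g$ with $\|g\|_{S_t}\le\beta$. Also by (5), every $g\in\mathcal C_t$ has $\|g\|^2_{S_t}\le8\beta^2$.

So $b_t^2\le(8\beta^2+1)D^2$, which gives (2) with $C=4$ after undoing the rounding. It also gives $\sum_sp_s\le9\iota d+1$. The sample thus has $O(\iota d)$ points, and it determines the bonus.

**Part (b).** Take $\Gamma=C^2/16$ and $\delta=1/2$, and fix any sampling outcome that satisfies (5). No term is truncated when $g^2\le E$.

Every $g$ with $\|g\|_S\le\beta$ has $g^2\le E$ and $\|g\|_{\hat S}^2\le3\Gamma\beta^2$. Conversely, every $g$ with these two properties has $\|g\|_S^2\le8\Gamma\beta^2$. This gives (2) with factor $4\sqrt\Gamma=C$.

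By Lemma 2, the envelope uses $J=\widetilde O(d)$ functions, which take $O(Jn)$ bits. Moreover $\sum_se_s\le1+J\beta^2$. So the sample has $O(J\iota/\Gamma+\iota)=\widetilde O(dn/C^2)$ points. The envelope and the sample determine the bonus.

**Part (c).** Replace each data point by a fixed representative of its cell from Lemma 3, giving a dataset $S'$. A point now takes $\widetilde O(d)$ bits. For all $g\in\mathcal G$,

$$\big|\|g\|_S-\|g\|_{S'}\big|\le2\gamma\sqrt T/\alpha=2 .$$

Run either oracle on $S'$ with radius $3\beta\ge\beta+2$. Its output dominates the width for $S$. Since $D(z;S')\le3D(z;S)$, the approximation factor grows by at most $9$. ∎

## C Full Analysis of Theorem 3

Throughout, $e_i,y_i,\psi_i\in[-1,1]$ and $u,U\in[0,1]$. We repeatedly use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$.

### C.1 Proof of Lemma 4

An update changes the total weight of a level by $\varphi(u)(U-u)/2$. By the choice of $u$, this is at most zero. So every weight stays at most $N^3+1\le e^\rho$.

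For $a\in[0,1]$, the bound $(U-u)^2\le U+u$ gives

$$\ln\big(1+a(U-u)/2\big)\ge a(U-3u)/4 .$$

Summing with $a=\psi_i^2$ proves the first claim. For the second, take $a=1$ and exchange $u$ and $U$. ∎

### C.2 Confidence Sets

For each $f'\in\mathcal F^{h+1}$, fix $\bar f[f']\in\mathcal F^h$ within $\epsilon$ of $\mathcal T^hV_{f'}$. Call a test $(f,f',\bar f[f'])$ *correct*. Define $f_\star^{H+1}=0$ and $f_\star^h=\bar f[f_\star^{h+1}]$. By induction, $V_{f_\star^1}\ge V_\star^1-H\epsilon$.

Let $\eta=1/12$. The values $\psi_i$ are fixed before the transition is seen, and $\exp(\pm\eta\psi_iy_i-\eta^2\psi_i^2y_i^2)\le1\pm\eta\psi_iy_i$. The conditional mean of $y_i$ is within $\epsilon$ of zero for the tests of $f_\star$. It is within $\epsilon$ of $e_i$ for active correct tests. By Ville's inequality and a union bound, with probability at least $1-1/T$ the following hold at all times:

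$$\Lambda_i\le\rho\quad\text{for every test }i=(f_\star^h,f_\star^{h+1},\tilde f),\tag{6}$$

$$\sum\big(\eta\psi_ie_i-\eta\psi_iy_i-\eta^2\psi_i^2y_i^2\big)\le\rho\quad\text{for every correct test }i.\tag{7}$$

Call episode $t$ *good* if (6) and (7) have held through episode $t-1$. The good episodes form an initial run, and whether $t$ is good is determined before it starts. In a good episode, $f_\star\in\mathcal H_t$. The other episodes add at most one to the expected regret. From now on, sums over $t$ range over good episodes.

Let $i$ be a correct test that is active in a good episode $t$. It was active in all earlier episodes, and $\Lambda_i\le\rho$. Add this inequality to (7), summing over the episodes before $t$. Then use $y_i^2\le U$, Lemma 4 and $\psi_i^2u\le\psi_ie_i$:

$$\eta\sum\psi_ie_i\le2\rho+2\eta^2\sum\psi_i^2U\le2\rho+6\eta^2\sum\psi_ie_i+8\eta^2\rho .$$

Since $6\eta^2=\eta/2$,

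$$\sum\frac{e_i^2}{1/H+u+|e_i|}\le50\rho.\tag{8}$$

### C.3 Sum of Widths

Let $w_t^h$ be the largest $|e_i|$ among the active correct tests at step $(t,h)$. Put $(\sigma_t^h)^2=1/H+u_t^h+w_t^h$, and let $S^h$ be the resulting dataset at level $h$.

Take the test that attains $w_t^h$, and let $g=f-\tilde f$. In each earlier episode $s$ it had $|e_i|\le w_s^h$. So (8) gives $\|g\|_{S_{t-1}^h}^2\le50\rho L^2$, and hence $(w_t^h)^2\le51\rho D^2(z_t^h;S^h_{t-1})$. Also $w_t^h\le\sigma_t^h$. By Definition 1,

$$\sum_{t,h}(w_t^h/\sigma_t^h)^2\le51\rho dH .$$

Put $B=\mathbb E\sum_{t,h}w_t^h$. Cauchy–Schwarz and Lemma 4 give

$$B^2\le51\rho dH\Big(T+3\,\mathbb E\sum_{t,h}U_t^h+4H\rho+B\Big).\tag{9}$$

### C.4 Sum of Squared Errors

Fix a good episode, condition on the earlier ones, and drop the index $t$. Let $\mathbb E_h$ condition also on the trajectory through $z^h$. Put $\kappa_h=Lw^h+\epsilon$ and $K=\sum_h\kappa_h$. Every surviving tuple satisfies

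$$|f^h(z^h)-\mathcal T^hV_{f^{h+1}}(z^h)|\le\kappa_h.\tag{10}$$

Define

$$\bar V^h=\max_{\mathcal H}V_{f^h},\qquad G_h=\max_{\mathcal H}f^h(z^h)-\min_{\mathcal H}f^h(z^h),\qquad G_{H+1}=0 .$$

The action is greedy, so every survivor has $0\le\bar V^h(x^h)-V_{f^h}(x^h)\le G_h$. By (10), $G_h\le2\kappa_h+\mathbb E_hG_{h+1}$. Therefore $\mathbb EG_h\le2\,\mathbb EK$.

Let $M_h=\sum_{j<h}r^j+\bar V^h(x^h)\in[0,2]$. By (10), $\mathbb E_h[M_{h+1}-M_h]\ge-\kappa_h$. This has two consequences.

First, $\bar V^1\ge V_\star^1-H\epsilon$, so the expected regret of the episode is at most $H\epsilon+\mathbb EK$.

Second, let $\chi_h=M_{h+1}-\mathbb E_hM_{h+1}$. Then

$$\mathbb E\sum_h\chi_h^2\le\mathbb E\sum_h(M_{h+1}-M_h)^2=\mathbb E\Big[M_{H+1}^2-M_1^2-2\sum_hM_h(M_{h+1}-M_h)\Big]\le4+4\,\mathbb EK .$$

For an active test, write $V_{f'}=\bar V^{h+1}-(\bar V^{h+1}-V_{f'})$ and apply (10). This gives

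$$L|y_i|\le\kappa_h+|\chi_h|+G_{h+1}+\mathbb E_hG_{h+1}.$$

The right side does not depend on the test, and $\kappa_h$ and $G_{h+1}$ are $O(1)$. Squaring and summing over $h$,

$$\mathbb E\sum_hU^h=O(1+H\,\mathbb EK).\tag{11}$$

### C.5 Bounding the Regret

Over the good episodes, the expected sum of $K$ is at most $LB+HT\epsilon\le LB+H\rho$. Substituting (11) into (9) gives

$$B^2=O\big(\rho dH\,(T+HB+H^2\rho)\big).$$

Since $d\ge1$, it follows that $B=O(\sqrt{d\rho HT}+d\rho H^2)$. Finally, $\mathbb ER_T\le1+LB+2H\rho$. ∎
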